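\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bI}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\GREEDY}{\mathsf{Greedy}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{The Value of Reusability: Optimal Competitive Ratios\\
for Batched Matching with Large Inventories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much an online matching policy can gain from the fact that its
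resources come back. In each period an adversarial batch of requests arrives and
is matched jointly. A matched unit returns after an independent duration with a
known, resource-dependent distribution, and the benchmark knows all requests in
advance. Our ratios are for the limit of large inventories, where the best known
guarantee for an unbounded horizon was $1-1/e$, as for non-reusable resources.
We show that if every mean duration is at most $\mu>1$ periods, then the ratio
$1-(1-1/\mu)^\mu$ is achievable, whatever the shapes of the distributions. This is
the best possible guarantee for every integer $\mu$. We then find the exact
optimal ratio, in closed form, for each new-better-than-used distribution, a
class that contains all distributions with nondecreasing hazard rate. For
geometric durations with return probability $p$, the optimal ratio is $(3+p)/4$
when $p\ge1/2$ and is $1-1/e+\frac{2\sqrt2}{3e}\sqrt p+O(p)$ as $p\to0$.
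Finally, for an arbitrary distribution, we prove that the optimal loss equals the
best constant in a prophet inequality for one reusable unit facing arbitrarily
correlated prices.
\end{abstract}

\section{Introduction}

In online bipartite matching, requests must be assigned to compatible resources
before later requests are known \citep{kvv}. Rental cars, rooms and cloud servers
are \emph{reusable}: an assignment occupies them only for a while. A poor
assignment then does only temporary damage, so one expects short usage durations
to make the problem easier. Most of the theory does not reflect this. Its main
guarantees, $1/2$ for the greedy policy \citep{gong} and $1-1/e$ for large
inventories \citep{giu}, are the constants of the non-reusable problem.

\citet{bw} proposed to measure performance as a function of the \emph{degree of
reusability}. For geometric durations with return probability $p$, they obtained
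the tight ratio $(1+p)/2$ for the policy $\GREEDY$, which always takes the highest
available reward. They asked what happens for general distributions, and whether
other policies can gain more. Behind both questions is a function that one would
like to know: the best competitive ratio of any online policy, given the usage
distribution.

We determine this function for a broad class of distributions in the large-market
version of their model. Each resource has many units, and each period brings a
batch of requests that are matched together. These two changes belong together.
With one request per period, a large stock of quickly returning units would
almost never run out. With many requests per period that must be answered one at
a time, the classical hard instance \citep{msvv} fits inside one period, and no
usage distribution allows more than $1-1/e$. We keep the benchmark of \citet{bw},
a clairvoyant who knows the requests but not the realized durations.

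\medskip\noindent\textbf{Our Results.}
The following ratios hold as inventories grow, for arbitrary resource rewards,
known usage distributions and an unknown horizon.

First, the mean duration is a valid degree of reusability for \emph{all}
distributions. If every mean is at most $\mu>1$, an explicit policy achieves
\[
1-\Big(1-\frac1\mu\Big)^{\mu}>1-\frac1e .
\]
For integer $\mu$, deterministic durations show that this is best possible
(Theorem~\ref{thm:mean}). The bound contains two known optimal ratios for
matching: the $1-1/e$ of \citet{giu}, and the $1-(1-1/K)^K$ of \citet{fn} for
non-reusable resources and a horizon of $K$ batches.

Second, we find the optimal ratio for each new-better-than-used distribution
(Theorem~\ref{thm:nbu}). Let $b_j$ be the probability that a duration exceeds
$j$, and suppose that the mean lies in $(1,\infty)$. The optimal ratio is
\[
1-\prod_{j\ge0:\;b_j>\lambda}\frac{\lambda}{b_j},
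\qquad\text{where $\lambda$ solves}\quad \sum_{j\ge0}(b_j-\lambda)^+=1 .
\]
This gives the whole optimal curve for geometric durations
(Corollary~\ref{cor:geo}). For $p\ge1/2$, the optimal policy has half the loss
$(1-p)/2$ found by \citet{bw}. For small $p$, its gain over $1-1/e$ has order
$\sqrt p$. Randomness in durations can therefore help a great deal. At mean
$\mu$, the gain has order $1/\sqrt\mu$ for geometric durations and only $1/\mu$
for deterministic ones.

Third, for an arbitrary distribution, the optimal ratio is one minus the best
constant in a single-unit prophet inequality (Theorem~\ref{thm:general}). It
follows that unequal rewards and a mixture of distributions are no harder than
equal rewards and the worst single distribution.

\medskip\noindent\textbf{Proof Idea.}
We treat each resource as a seller. In every period it posts a supply curve, and
a convex program finds prices at which these curves clear the current batch. The
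policy loses at most a fraction $\eps$ if each seller earns as much as a prophet
who knows all prices but pays a fee $\eps$ per sale. Our sellers supply about as
much as is needed to keep up with this prophet. The work lies in showing that they
never run out of inventory, however long the horizon is and however often the
prophet reuses its units.

For the first result we slice the price sequence into levels and charge the
inventory in use level by level. Slicing overestimates the prophet, so the exact
result needs another argument. We split the price history recursively into
blocks, each dominated by its last price. We then show that the inventory in use
is bounded by an average over single runs of rising prices. Thus no history is
worse than one such run. The worst run also tells us how to build a matching
instance that is hard for every policy.

\subsection{Related Literature}

For non-reusable resources, $1-1/e$ is the optimal ratio with equal rewards
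\citep{kvv}, with unequal rewards \citep{agkm}, and with large budgets
\citep{msvv}. The work closest to ours on batching is that of \citet{fn}. They
obtain the optimal fractional ratio $1-(1-1/K)^K$ for $K$ batches by solving a
regularized matching problem in each stage. We borrow the use of one convex
program per batch, and our hard instances generalize the nested instances of that
literature. Their regularizers depend on the number of stages left, and their
gain vanishes as the horizon grows. Our gain comes from returns and holds for
every horizon.

For reusable resources with large inventories, $1-1/e$ is achieved by inventory
balancing for deterministic durations \citep{fns} and by the policy of \citet{giu}
for arbitrary distributions. From the latter we take the sampling of a fluid
solution, the use of a separate fluid process for each price level, and the
monotonicity property in Lemma~\ref{lem:acceptall}.

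With unit inventories and a common deterministic duration $d$, \citet{delong}
achieve $0.589$ and \citet{cheng} achieves $1-1/e$. With one request per period,
\citet{cheng} also proves $1-1/e+2^{-21}/d^2$, and obtains the optimal ratio $3/4$
at $d=2$ by tracking the offline value of the requests seen so far. \citet{btw}
beat $1/2$ for arbitrary distributions, and \citet{chowdhury} finds the best ratio
of deterministic policies at each inventory level for deterministic durations.
These papers address small inventories, which we do not.

Selling just enough to keep up with the offline optimum is the threat-based
method of \citet{efkt}. It was developed into CR-Pursuit by \citet{lin19}, and
\citet{lin22} combine it with a decomposition over several inventories. In those
models a sold unit never returns. Finally, \citet{hk} show that, for $K$
arbitrarily dependent variables in $[0,1]$, the expected maximum exceeds the
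optimal stopping value by at most $(1-1/K)^K$. Theorem~\ref{thm:general} links a
reusable form of their inequality to matching.

\section{Model and Results}

There are $N$ resources. Resource $i$ has $c_i$ units, a reward $r_i>0$ per match,
and a usage distribution $F_i$ on $\{1,2,\dots\}\cup\{\infty\}$. These data are
known, and all units are initially free. In period $t=1,\dots,T$, a finite and
possibly empty batch of requests arrives and reveals its edges. The policy then
matches each request to at most one free unit of an adjacent resource, and
unmatched requests leave. A unit of resource $i$ matched in period $t$ is free
again at the start of period $t+D$, where $D\sim F_i$ is drawn independently after
the match. The batches and $T$ are fixed in advance and unknown to the policy,
which may randomize. The model of \citet{bw} has $c_i=1$ and batches of size one.

Let $\ALG$ be the expected reward of a policy. Let $\OPT$ be that of the best
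policy that knows all batches in advance. For a family $\cF$ of distributions,
define
\[
\Gamma(\cF)=\lim_{c\to\infty}\ \sup_{\text{online policies}}\
\inf\Big\{\frac{\ALG}{\OPT}\ :\ \text{instances with all }F_i\in\cF
\text{ and all }c_i\ge c\Big\}.
\]
The limit exists by monotonicity. We write $\Gamma(F)$ when $\cF=\{F\}$. For a
given instance, put $c=\min_i c_i$ and $\delta_c=(1+\sqrt{\ln c})/\sqrt c$.

For a distribution $F$, let $b_j=\Pr(D>j)$. Then $1=b_0\ge b_1\ge\cdots$, and
$\sum_{j\ge0}b_j$ is the mean. A \emph{schedule} for $F$ is a vector
$y\in\mathbb R_+^T$ whose \emph{load} satisfies
\[
L_t(y):=\sum_{s\le t}b_{t-s}\,y_s\le1\qquad\text{for all }t\le T.
\]
Here $y_s$ is the fraction of the inventory matched in period $s$, and $L_t(y)$ is
the expected fraction in use in period $t$. A schedule remains a schedule if we
lower its entries, truncate it or append zeros. For $v\in\mathbb R^T$, let
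\[
P(v)=\max\Big\{\sum_t v_ty_t:\ y\text{ is a schedule}\Big\}.
\]
For a scalar $\eps$, we write $u-\eps$ for $(u_1-\eps,\dots,u_T-\eps)$.

\subsection{Results}

Our first theorem assumes only a bound on the means.

\begin{theorem}\label{thm:mean}
Let $\mu>1$. If every $F_i$ has mean at most $\mu$, there is an online policy with
\[
\ALG\ \ge\ (1-\delta_c)\Big(1-\Big(1-\frac1\mu\Big)^{\mu}\Big)\OPT .
\]
If $\mu$ is an integer and $\cF$ is the family of distributions with mean at most
$\mu$, then $\Gamma(\cF)=1-(1-1/\mu)^\mu$. The point mass at $\mu$ has the same
optimal ratio.
\end{theorem}

Next we consider distributions under which a unit already in use tends to return
no later than a freshly matched one.

\begin{assumption}[New better than used]\label{as:nbu}
$b_{j+k}\le b_jb_k$ for all $j,k\ge0$.
\end{assumption}

This holds whenever the hazard rate is nondecreasing, for example for geometric
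and deterministic durations and for durations uniform on an interval. For any
$F$, define
\begin{equation}\label{eq:eps0}
\eps_0(F)=\sup\Big\{\prod_{j=0}^{K-1}(1-z_j)\ :\ K\ge1,\ z\in[0,1]^K,\
\sum_{j=0}^{K-1}b_jz_j\ge1\Big\}.
\end{equation}
Since $1-z\le e^{-z}$ and $b_j\le1$, we have $\eps_0(F)\le1/e$.

\begin{theorem}\label{thm:nbu}
If $F$ satisfies Assumption~\ref{as:nbu}, then
\[
\Gamma(F)=1-\eps_0(F).
\]
If every $F_i$ satisfies Assumption~\ref{as:nbu} and $\eps\in(0,1)$ is at least
$\max_i\eps_0(F_i)$, there is an online policy with
$\ALG\ge(1-\delta_c)(1-\eps)\OPT$. If the mean of $F$ lies in $(1,\infty)$, then
\begin{equation}\label{eq:closed}
\eps_0(F)=\prod_{j:\;b_j>\lambda}\frac{\lambda}{b_j},
\qquad\text{where $\lambda\in(0,1)$ solves}\quad\sum_{j\ge0}(b_j-\lambda)^+=1 .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:geo}
Let $F$ be geometric with return probability $p\in(0,1)$, and let $q=1-p$. Let $K$
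be the least integer $K\ge2$ with $q+\dots+q^{K-1}\ge Kq^K$. Then
\[
\Gamma(F)=1-\Big(\frac{q+\dots+q^{K-1}}{K}\Big)^{K}q^{-K(K-1)/2}.
\]
This equals $(3+p)/4$ for $p\ge1/2$, and it equals
$1-\frac1e+\frac{2\sqrt2}{3e}\sqrt p+O(p)$ as $p\to0$.
\end{corollary}

The table compares the ratios for geometric durations. The first row is an upper
bound for $\GREEDY$ in our model too, since the two-period example of \citet{bw}
can be run with $c$ copies of every unit and request.

\begin{center}
\begin{tabular}{l|ccccc}
return probability $p$ & $0.01$ & $0.1$ & $0.25$ & $0.5$ & $0.75$\\ \hline
$(1+p)/2$ & $0.505$ & $0.550$ & $0.625$ & $0.750$ & $0.875$\\
Theorem~\ref{thm:mean} with $\mu=1/p$ & $0.634$ & $0.651$ & $0.684$ & $0.750$ & $0.843$\\
optimal ratio & $0.666$ & $0.739$ & $0.802$ & $0.875$ & $0.938$
\end{tabular}
\end{center}

Lastly, we characterize the optimal ratio for all distributions. Let $u$ be a
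random price sequence in $[0,1]^T$ with finite support and arbitrary dependence.
Let $V(u)$ be the maximum of $\bE\sum_tu_tx_t$ over random schedules $x$ in which
$x_t$ is a function of $u_1,\dots,u_t$. Define $\eps^*(F)$ as the least
$\eps\in[0,1]$ such that
\begin{equation}\label{eq:prophet}
V(u)\ \ge\ \bE\,P(u-\eps)\qquad\text{for all $T$ and all such $u$.}
\end{equation}
This is the smallest fee per sale that cancels the advantage of knowing all prices.

\begin{theorem}\label{thm:general}
For every nonempty family $\cF$ of distributions,
$\Gamma(\cF)=1-\sup_{F\in\cF}\eps^*(F)$.
\end{theorem}

The policies in Theorems~\ref{thm:mean} and~\ref{thm:nbu} are explicit. The policy
in Theorem~\ref{thm:general} comes from a minimax argument.

The next example shows that Assumption~\ref{as:nbu} cannot simply be dropped. It
also explains why we use the mean, and not the probability of an immediate return,
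for general distributions.

\begin{example}\label{ex}
Let $D=1$ with probability $p\in(0,1)$ and $D=\infty$ otherwise. In
Section~\ref{s:hard} we show that $\Gamma(F)=1-1/e$, although
$\eps_0(F)\le(1-p)/e$.

This distribution also contradicts the bound $1/(2-p)$ stated for $\GREEDY$ in
Theorem~1 of \citet{bw}. Take $p=1/2$ and three single-unit resources with rewards
$1,1,1+\gamma$. One request arrives per period, with neighborhoods $\{1,3\}$,
$\{2,3\}$, and then $M$ copies of $\{3\}$. Under $\GREEDY$, resource~3 survives
the first two periods with probability $1/4$, and then serves at most two more
requests in expectation. So $\GREEDY$ earns at most $\frac52(1+\gamma)$, while
$\OPT\ge4-2^{1-M}$. For small $\gamma$ and large $M$, the ratio is close to
$5/8<2/3$. The last-in-first-out coupling in that proof can hand the clairvoyant
durations that are biased upward. Their result for geometric durations uses a
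different coupling and is not affected by this example.
\end{example}

\section{Proofs}

All three theorems go through a fluid problem. Let $X_t\subseteq\mathbb R_+^N$ be
the set of vectors $(\sum_j\phi_{ij})_{i\in[N]}$, where $\phi\ge0$ is supported on
the edges of batch $t$ and $\sum_i\phi_{ij}\le1$ for each request $j$. This set is
compact, convex and closed under lowering coordinates toward zero. A \emph{fluid
solution} is a sequence $x_t\in X_t$ such that $(x_{it}/c_i)_t$ is a schedule for
$F_i$, for every $i$. Its value is $\sum_{i,t}r_ix_{it}$, and $\LP$ is the largest
such value. A \emph{fluid policy} produces a fluid solution in which $x_t$ is a
function of the first $t$ batches.

\begin{lemma}\label{lem:round}
We have $\OPT\le\LP$. Moreover, a fluid solution revealed one period at a time can
be turned online into a random matching whose expected reward is at least
$1-\delta_c$ times its value. In particular, $\OPT\ge(1-\delta_c)\LP$.
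\end{lemma}

\begin{proof}
Each duration is independent of the decision to make the match. Hence the expected
numbers of matches of any policy form a fluid solution, and $\OPT\le\LP$.

The second part is standard sampling, as in \citet{giu}. Let
$\eta=\sqrt{(\ln c)/c}$, and let $\phi$ represent $x_t$. Each request $j$
independently proposes to at most one resource, choosing $i$ with probability
$(1-\eta)\phi_{ij}$. Process the proposals in a fixed order and accept each one if
a unit is free. Attach an independent duration to every proposal, accepted or not.

A proposal from $j$ to $i$ in period $t$ fails only if at least $c_i$ other
requests proposed to $i$ in periods $s\le t$ with durations exceeding $t-s$. Their
number is a sum of independent indicators, is independent of the choice of $j$,
and has mean at most $(1-\eta)c_i$. By the Chernoff bound, it reaches $c_i$ with
probability at most $((1-\eta)e^{\eta})^{c_i}\le e^{-\eta^2c/2}=c^{-1/2}$.
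Finally, $(1-\eta)(1-c^{-1/2})\ge1-\delta_c$.
\end{proof}

We next reduce the fluid problem to one resource. A \emph{supply rule} is a
sequence of functions $\xi_t:[0,1]^t\to\mathbb R_+$, each of which is continuous
and nondecreasing in its last argument and vanishes when that argument is zero.
The rule is \emph{$\eps$-safe} for $F$ if, for every $T$ and every $u\in[0,1]^T$,
the numbers $\xi_t=\xi_t(u_1,\dots,u_t)$ form a schedule and
\begin{equation}\label{eq:revenue}
\sum_{t=1}^Tu_t\xi_t\ \ge\ P(u-\eps).
\end{equation}

\begin{proposition}\label{prop:market}
If every $F_i$ has an $\eps$-safe supply rule, then some fluid policy has value at
least $(1-\eps)\LP$ on every sequence of batches.
\end{proposition}

\begin{proposition}\label{prop:mean}
If $F$ has mean at most $\mu\in(1,\infty)$, it has a $(1-1/\mu)^\mu$-safe supply
rule. Every $F$ has a $(1/e)$-safe supply rule.
\end{proposition}

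\begin{proposition}\label{prop:nbu}
If $F$ satisfies Assumption~\ref{as:nbu}, it has an $\eps$-safe supply rule for
every $\eps\in(0,1)$ with $\eps\ge\eps_0(F)$.
\end{proposition}

\begin{proposition}\label{prop:hard}
For every $F$, we have $\Gamma(F)\le1-\eps_0(F)$.
\end{proposition}

We prove the propositions in order and then deduce the theorems.

\subsection{Proof of Proposition~\ref{prop:market}}

In period $t$ the policy chooses a price $u_{it}\in[0,1]$ for each resource. With
past prices fixed, write $\xi_{it}(\cdot)$ for the supply of resource $i$ as a
function of its current price. Consider
\[
H(x,u)=\sum_ir_i\Big[(1-u_i)x_i+c_i\int_0^{u_i}\xi_{it}(z)\,dz\Big],
\qquad x\in X_t,\quad u\in[0,1]^N .
\]
This function is continuous, linear in $x$ and convex in $u$. So it has a saddle
point $(x_t,u_t)$, with $x_t$ maximizing and $u_t$ minimizing.

The derivative in $u_i$ is $r_i(c_i\xi_{it}(u_i)-x_i)$. If $0<u_{it}<1$, then
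$x_{it}=c_i\xi_{it}(u_{it})$. If $u_{it}=0$, then $x_{it}\le c_i\xi_{it}(0)=0$, and
the same equality holds. If $u_{it}=1$, then $x_{it}\ge c_i\xi_{it}(1)$, and we
lower $x_{it}$ to $c_i\xi_{it}(1)$. This keeps $x_t$ in $X_t$ and does not change
$\sum_ir_i(1-u_{it})x_{it}$. The policy allocates the resulting vector, which
satisfies
\[
x_{it}=c_i\xi_{it}(u_{it})\ \text{ for all }i,\qquad
x_t\in\arg\max_{x\in X_t}\sum_ir_i(1-u_{it})x_i .
\]
The first property and safety make $x$ a fluid solution. Let $x^*$ be an optimal
fluid solution. Using the second property for the first sum below, and
\eqref{eq:revenue} for the second,
\begin{align*}
\sum_{i,t}r_ix_{it}
&=\sum_{i,t}r_i(1-u_{it})x_{it}+\sum_{i,t}r_iu_{it}x_{it}\\
&\ge\sum_{i,t}r_i(1-u_{it})x^*_{it}+\sum_{i,t}r_i(u_{it}-\eps)x^*_{it}
=(1-\eps)\LP .
\end{align*}
\qed

\subsection{Proof of Proposition~\ref{prop:mean}}

For a set $S$ of periods, the schedule that sells everything available in those
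periods is
\begin{equation}\label{eq:g}
g_t=\bI(t\in S)\,h_t,\qquad h_t=1-\sum_{s<t}b_{t-s}g_s .
\end{equation}

\begin{lemma}\label{lem:acceptall}
We have $h_t\in[0,1]$, and $g$ is a schedule. Every schedule $y$ satisfies
$\sum_{t\in S}y_t\le\sum_tg_t$.
\end{lemma}

\begin{proof}
Since $b$ is nonincreasing, induction gives $1\ge h_t\ge1-L_{t-1}(g)\ge0$ and
$L_t(g)\le1$, with $L_t(g)=1$ for $t\in S$. Run the same recursion backward in
time: $\beta_t=\bI(t\in S)(1-\sum_{s>t}b_{s-t}\beta_s)$. Then $\beta\ge0$, and
$\sum_{s\ge t}b_{s-t}\beta_s=1$ for $t\in S$. Hence
\[
\sum_{t\in S}y_t\le\sum_ty_t\sum_{s\ge t}b_{s-t}\beta_s
=\sum_s\beta_sL_s(y)\le\sum_s\beta_s .
\]
Both inequalities are equalities when $y=g$.
\end{proof}

Put $\lambda=1-1/\mu$ and $\eps=\lambda^\mu$. For the second statement of the
proposition, put $\lambda=1$ and $\eps=1/e$.

\paragraph{The supply rule.}
For each level $z\in[\eps,1]$, let $g_t(z)$ and $h_t(z)$ be given by \eqref{eq:g}
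with $S=\{t:u_t>z\}$. The step function $h_t(\cdot)$ depends only on past prices.
Set $\xi_t=0$ if $u_t\le\eps$, and otherwise
\[
\xi_t=\max_{\eps\le w\le u_t}\ \frac1w\int_\eps^wh_t(z)\,dz .
\]
This is continuous and nondecreasing in $u_t$.

\paragraph{Revenue.}
Taking $w=u_t$ gives $u_t\xi_t\ge\int_\eps^1g_t(z)\,dz$, and both sides vanish if
$u_t\le\eps$. By Lemma~\ref{lem:acceptall}, every schedule $y$ satisfies
\[
\sum_tu_t\xi_t\ \ge\ \int_\eps^1\sum_{t:\,u_t>z}y_t\,dz=\sum_t(u_t-\eps)^+y_t .
\]
This proves \eqref{eq:revenue}.

\paragraph{Load.}
If $u_s>\eps$, let $w$ attain the maximum defining $\xi_s$. For $z<w$ we have
$h_s(z)=g_s(z)\in[0,1]$, so
\[
\xi_s-\lambda\int_\eps^1\frac{g_s(z)}z\,dz
\le\int_\eps^wg_s(z)\Big(\frac1w-\frac\lambda z\Big)dz
\le\int_{\lambda w}^w\Big(\frac1w-\frac\lambda z\Big)dz
=1-\lambda+\lambda\ln\lambda .
\]
The last expression is nonnegative, so it also bounds the first when
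$u_s\le\eps$. Multiply by $b_{t-s}$ and sum over $s\le t$. Each $g(z)$ is a
schedule, so
\[
L_t(\xi)\le\lambda\ln\frac1\eps+(1-\lambda+\lambda\ln\lambda)\sum_{j<t}b_j .
\]
In the first case the right side is at most
$-\mu\lambda\ln\lambda+\mu(1-\lambda+\lambda\ln\lambda)=1$. In the second case it
equals $1$. \qed

\subsection{Proof of Proposition~\ref{prop:nbu}}

\paragraph{The supply rule.}
Let $v_t=(u_t-\eps)^+$, $P_t=P(v_1,\dots,v_t)$ and $P_0=0$. Set
\[
\xi_t=\frac{P_t-P_{t-1}}{v_t+\eps}.
\]
As a function of $u_t$, the numerator is continuous, convex, nonnegative and zero
on $[0,\eps]$. Thus $u_t\xi_t=P_t-P_{t-1}$, and $\xi_t$ is continuous and
nondecreasing in $u_t$. Summing gives $\sum_tu_t\xi_t=P_T\ge P(u-\eps)$, which is
\eqref{eq:revenue}.

It remains to prove that $L_t(\xi)\le1$. The load is continuous in $v$, so we may
assume that $0<v_s\le1-\eps$ for all $s$.

\paragraph{Rising runs.}
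For $k\ge0$ and $v\in[0,1-\eps]$, define
\[
G_k(v)=\sup\Big\{\sum_{j=0}^{K-1}b_{k+j}\,\frac{w_j-w_{j+1}}{w_j+\eps}\ :\
K\ge1,\ \ v=w_0\ge w_1\ge\dots\ge w_K=0\Big\}.
\]
To interpret the sum, suppose that values rise through $w_{K-1},\dots,w_0$ and
that $P_t$ always equals the latest value. The sum is then the load that these
sales leave $k$ periods after the run ends. For $0\le v'\le v\le1-\eps$ and
$k,l\ge0$,
\begin{align}
G_k(v)&\ge b_k\frac{v-v'}{v+\eps}+G_{k+1}(v'),\label{eq:G1}\\
G_{k+l}(v)&\le b_l\,G_k(v),\label{eq:G2}\\
G_0(v)&\le1.\label{eq:G3}
\end{align}
For \eqref{eq:G1}, put $v$ in front of a sequence that starts at $v'$. Inequality
\eqref{eq:G2} is Assumption~\ref{as:nbu} applied term by term. For \eqref{eq:G3},
let $z_j=(w_j-w_{j+1})/(w_j+\eps)$. Then
$\prod_j(1-z_j)=\eps/(v+\eps)\ge\eps$. If $\sum_jb_jz_j>1$, we could scale $z$
down until this sum equals one. That would give a feasible point of
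\eqref{eq:eps0} with product strictly above $\eps\ge\eps_0(F)$, a contradiction.

\paragraph{Blocks.}
Write $(r,t]=\{r+1,\dots,t\}$ for $0\le r<t$. Call $(r,t]$ a \emph{block} if
\[
v_s\le b_{t-s}\,v_t\qquad\text{for all }s\in(r,t].
\]
In a block, $b_{t-s}>0$ and $v_s\le v_t$ for all $s$. The \emph{mass} of the block
is $(P_t-P_r)/v_t\ge0$. The next lemma is the key step.

\begin{lemma}\label{lem:split}
Let $r<t$ and $b_{t-r-1}>0$. There are $r=s_0<s_1<\dots<s_n=t$ such that each
$(s_{j-1},s_j]$ is a block, and their masses $m_j$ satisfy:
\begin{enumerate}
\item[(i)] $\sum_jb_{t-s_j}m_j\le1$;
\item[(ii)] $\sum_jb_{t-s_j}m_j\le m$ if $(r,t+1]$ is a block of mass $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $s_{j-1}<t$, let $s_j$ maximize $v_s/b_{t-s}$ over $s\in(s_{j-1},t]$, and
let $\theta_j$ be the maximum. Then $\theta_1\ge\dots\ge\theta_n>0$. For
$s\in(s_{j-1},s_j]$, Assumption~\ref{as:nbu} gives
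\[
v_s\le\theta_jb_{t-s}\le\theta_jb_{t-s_j}b_{s_j-s}=b_{s_j-s}\,v_{s_j}.
\]
So $(s_{j-1},s_j]$ is a block, and
$b_{t-s_j}m_j=(P_{s_j}-P_{s_{j-1}})/\theta_j$.

Let $y$ be a schedule attaining $P_t$. For $k\le t$, put
$\Delta_k=P_k-\sum_{s\le k}v_sy_s$. Then $\Delta_k\ge0$ and $\Delta_t=0$. Also put
$f=1-\sum_{s\le r}b_{t-s}y_s\in[0,1]$. We have
\[
\sum_jb_{t-s_j}m_j
=\sum_j\sum_{s\in(s_{j-1},s_j]}\frac{v_sy_s}{\theta_j}
+\sum_j\frac{\Delta_{s_j}-\Delta_{s_{j-1}}}{\theta_j}.
\]
The first term is at most $\sum_{s\in(r,t]}b_{t-s}y_s\le f$. Summation by parts
turns the second into
\[
-\frac{\Delta_r}{\theta_1}
+\sum_{j=1}^{n-1}\Delta_{s_j}\Big(\frac1{\theta_j}-\frac1{\theta_{j+1}}\Big)
\le-\frac{\Delta_r}{\theta_1}.
\]
Therefore
\begin{equation}\label{eq:mass}
\sum_jb_{t-s_j}m_j\le f-\Delta_r/\theta_1,
\end{equation}
which proves (i).

Suppose that $(r,t+1]$ is a block of mass $m$. For $s\in(r,t]$ we have
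$v_s\le b_{t+1-s}v_{t+1}\le b_{t-s}v_{t+1}$, so $\theta_1\le v_{t+1}$. The vector
$(y_1,\dots,y_r,0,\dots,0,f)$ of length $t+1$ is a schedule, because $b$ is
nonincreasing. Hence $P_{t+1}\ge P_r-\Delta_r+fv_{t+1}$, and
\[
m\ge f-\Delta_r/v_{t+1}\ge f-\Delta_r/\theta_1 .
\]
Together with \eqref{eq:mass}, this proves (ii).
\end{proof}

\begin{lemma}\label{lem:block}
If $(r,t]$ is a block of mass $m$, then for every $k\ge0$,
\[
\sum_{s\in(r,t]}b_{k+t-s}\,\xi_s\le m\,G_k(v_t).
\]
\end{lemma}

\begin{proof}
We use induction on $t-r$. Split $(r,t-1]$ into blocks $(s_{j-1},s_j]$ with masses
$m_j$ by Lemma~\ref{lem:split}. If $t=r+1$, there are no such blocks and the sums
over $j$ below are empty. Put $\bar m_j=b_{t-1-s_j}m_j$. Then $\bar m_j\le m_j$,
and $\sum_j\bar m_j\le m$ by part~(ii).

Write $v=v_t$. By the definition of mass,
\[
\xi_t=\frac{mv-\sum_jm_jv_{s_j}}{v+\eps}\le\frac{mv-\sum_j\bar m_jv_{s_j}}{v+\eps}.
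\]
By induction and \eqref{eq:G2}, block $j$ contributes at most
$m_jG_{k+t-s_j}(v_{s_j})\le\bar m_jG_{k+1}(v_{s_j})$ to the sum in the lemma. So
\[
\sum_{s\in(r,t]}b_{k+t-s}\,\xi_s
\le m\frac{b_kv}{v+\eps}
+\sum_j\bar m_j\Big[G_{k+1}(v_{s_j})-\frac{b_kv_{s_j}}{v+\eps}\Big].
\]
Since $v_{s_j}\le v$, inequality \eqref{eq:G1} bounds each bracket by
$G_k(v)-b_kv/(v+\eps)$. This quantity is nonnegative, by \eqref{eq:G1} with
$v'=0$. Using $\sum_j\bar m_j\le m$, the right side is at most $mG_k(v)$.
\end{proof}

To finish, fix $t$ and let $r\ge0$ be the least index with $b_{t-r-1}>0$. Periods
$s\le r$ contribute nothing to $L_t(\xi)$. Split $(r,t]$ by Lemma~\ref{lem:split}.
By Lemma~\ref{lem:block}, then \eqref{eq:G2} and \eqref{eq:G3}, and then
Lemma~\ref{lem:split}(i),
\[
L_t(\xi)\le\sum_jm_jG_{t-s_j}(v_{s_j})\le\sum_jb_{t-s_j}m_j\le1 .
\]
\qed

\subsection{Proof of Proposition~\ref{prop:hard}}\label{s:hard}

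We first show how to turn any random schedule into a matching instance. Let
$\Omega$ be a finite probability space with positive rational probabilities and a
filtration $\cG_1\subseteq\dots\subseteq\cG_T$. A random vector $x$ is
\emph{adapted} if each $x_t$ is $\cG_t$-measurable.

\begin{lemma}\label{lem:tree}
Let $y$ be a random schedule for $F$ on $\Omega$, not necessarily adapted, with
$\bE\sum_ty_t>0$. Let $a_t=\bE[y_t\mid\cG_t]$, and let $W$ be the maximum of
$\bE\sum_tx_t$ over adapted schedules $x$ with $x\le a$. Then
$\Gamma(F)\le W/\bE\sum_ty_t$.
\end{lemma}

\begin{proof}
Choose $N$ so that every $N\Pr(\omega)$ is an integer. Take $N$ resources with
reward $1$, inventory $c$ and distribution $F$. Give them hidden labels
$\omega_i\in\Omega$, uniformly at random subject to each $\omega$ being used
exactly $N\Pr(\omega)$ times. For $A\subseteq\Omega$, let
$S_A=\{i:\omega_i\in A\}$. For each atom $A$ of $\cG_t$, batch $t$ contains
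$\lfloor c|S_A|a_t(A)\rfloor$ requests with neighborhood $S_A$.

We have $c|S_A|a_t(A)=\sum_{i\in S_A}cy_t(\omega_i)$. Without the floors,
allocating $cy_t(\omega_i)$ to resource $i$ would therefore be a fluid solution.
The floors cost at most one per atom and period. By Lemma~\ref{lem:round}, every
labeling has
\begin{equation}\label{eq:optlarge}
\OPT\ge(1-\delta_c)\Big(cN\,\bE\sum_ty_t-T|\Omega|\Big)
\end{equation}
for all large $c$.

Fix an online policy. We may tell it, in period $t$, the sets $S_A$ for all atoms
$A$ of $\cG_t$. Let $x_t(A)$ be its expected number of period-$t$ matches to
$S_A$, divided by $c|S_A|$. The expectation includes the labeling. This defines an
adapted $x$ with $0\le x\le a$.

Let $s\le t$, let $A$ be an atom of $\cG_t$, and let $A'\supseteq A$ be an atom of
$\cG_s$. Given all that the policy has seen and done through period $s$, the set
$S_A$ is a uniformly random subset of $S_{A'}$ of a fixed size. So the expected
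number of period-$s$ matches to $S_A$ is $c|S_A|x_s(A')$. Each of these units is
still in use in period $t$ with probability $b_{t-s}$. The set $S_A$ has only
$c|S_A|$ units, so $L_t(x)\le1$ on $A$.

Thus $x$ is an adapted schedule, and the policy's average reward is
$cN\,\bE\sum_tx_t\le cNW$. Some labeling gives at most this reward. Compare with
\eqref{eq:optlarge} and let $c\to\infty$.
\end{proof}

Now take a feasible point $z$ of \eqref{eq:eps0} with positive product. After
increasing its entries by arbitrarily small amounts, we may assume that they are
rationals in $(0,1)$. Let $\tau\in\{1,\dots,K\}$ be random with
$\Pr(\tau=t\mid\tau\ge t)=z_{K-t}$ for $t<K$. Let $\cG_t$ be generated by
$\min(\tau,t)$, and let $y_t=\bI(\tau=t)$. Then $\sum_ty_t=1$. Put
$\pi_t=\Pr(\tau\ge t)$, so that $\pi_K=\prod_{j\ge1}(1-z_j)$.

The $t$-th entry of an adapted schedule $x\le a$ vanishes on $\{\tau<t\}$ and
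equals a constant $x_t$ on $\{\tau\ge t\}$. We have $x_t\le z_{K-t}$ for $t<K$.
The load constraint on $\{\tau=K\}$ gives $x_K\le1-\sum_{t<K}b_{K-t}x_t$. Since
$\pi_t\ge\pi_Kb_{K-t}$,
\begin{align}
\sum_t\pi_tx_t&\le\pi_K+\sum_{t<K}(\pi_t-\pi_Kb_{K-t})z_{K-t}
=1-\pi_K\sum_{j\ge1}b_jz_j\notag\\
&\le1-\pi_K(1-z_0)=1-\prod_{j\ge0}(1-z_j).\label{eq:chain}
\end{align}
Lemma~\ref{lem:tree} and a supremum over $z$ complete the proof. \qed

\paragraph{The claims in Example~\ref{ex}.}
Here $b_j=q=1-p$ for all $j\ge1$. Every feasible point of \eqref{eq:eps0} has
product at most $(1-z_0)e^{-(1-z_0)/q}\le q/e$. The bound $\Gamma(F)\ge1-1/e$
follows from Lemma~\ref{lem:round} and Propositions~\ref{prop:market}
and~\ref{prop:mean}.

For the reverse bound, use the same $\tau$ with all $z_j=1/K$, but stretch each
period into a phase of $M$ periods. Let $y_t=1/(1+qM)$ throughout phase $\tau$ and
$y_t=0$ elsewhere. This is a schedule with total $Y=M/(1+qM)$, whereas every
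schedule has total at most $1/q$. For an adapted schedule $x\le a$, let $x_k$ be
its total in phase $k$ on $\{\tau\ge k\}$, divided by $Y$. Then $x_k\le1/K$ for
$k<K$, and $\sum_kx_k\le1+1/(qM)$. The calculation \eqref{eq:chain}, with every
$b_j$ replaced by $1$, gives $\Gamma(F)\le1-(1-1/K)^K+1/(qM)$. Let $K,M\to\infty$.

\subsection{Proof of Theorems~\ref{thm:mean} and~\ref{thm:nbu} and
Corollary~\ref{cor:geo}}

The guarantees in both theorems follow from Lemma~\ref{lem:round} and
Propositions~\ref{prop:market}--\ref{prop:nbu}. Proposition~\ref{prop:hard} then
gives $\Gamma(F)=1-\eps_0(F)$ under Assumption~\ref{as:nbu}; if $\eps_0(F)=0$, let
$\eps\downarrow0$. For the point mass at an integer $\mu$, the choice $K=\mu$ and
$z_j=1/\mu$ is feasible in \eqref{eq:eps0}. So Proposition~\ref{prop:hard} also
gives the tightness in Theorem~\ref{thm:mean}.

\paragraph{The closed form.}
Suppose that the mean lies in $(1,\infty)$. On $[0,1]$, the function
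$\lambda\mapsto\sum_j(b_j-\lambda)^+$ decreases strictly and continuously from the
mean to zero. Thus $\lambda$ in \eqref{eq:closed} exists and is unique. Let
$z_j^*=1-\lambda/b_j$ for the finitely many $j$ with $b_j>\lambda$, and $z_j^*=0$
otherwise. Then $\sum_jb_jz_j^*=1$, and $z_j^*$ maximizes
$\ln(1-z)+b_jz/\lambda$ over $z\in[0,1]$. Every feasible $z$, padded with zeros,
therefore satisfies
\[
\sum_j\ln(1-z_j)\le\sum_j\ln(1-z_j^*)+\frac{1-\sum_jb_jz_j}{\lambda}
\le\sum_j\ln(1-z_j^*).
\]
This proves \eqref{eq:closed}.

\paragraph{Geometric durations.}
Here $b_j=q^j$. We have $q^k\le\lambda$ exactly when $\sum_{j<k}(q^j-q^k)\ge1$.
So the integer $K$ in the corollary is the number of $j$ with $b_j>\lambda$, and
$\lambda=(q+\dots+q^{K-1})/K$. Substitution in \eqref{eq:closed} gives the
formula. If $q\le1/2$, then $K=2$ and $\eps_0(F)=q/4$.

For the expansion, write $\lambda=q^\alpha$, so that
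$\sum_{j<\alpha}(q^j-q^\alpha)=1$. The left side increases with $\alpha$. For
$\alpha\le2/\sqrt p$, its terms are $p(\alpha-j)+O(p)$ uniformly, so it equals
$p\alpha^2/2+O(\sqrt p)$. Hence $\alpha=\sqrt{2/p}+O(1)$. For $j<\alpha$ we get
$z_j^*=p(\alpha-j)+O(p)$ and $1-b_j=pj+O(p)$. Therefore
\begin{align*}
-\ln\eps_0(F)
&=\sum_jb_jz_j^*+\sum_j(1-b_j)z_j^*+\frac12\sum_j(z_j^*)^2+O(p)\\
&=1+\frac{p^2\alpha^3}6+\frac{p^2\alpha^3}6+O(p)
=1+\frac{2\sqrt2}3\sqrt p+O(p).
\end{align*}
Exponentiating completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

\paragraph{No policy does better.}
Let $F\in\cF$ and $0\le\eps<\eps^*(F)$. Some $u$ violates \eqref{eq:prophet}. For
a fixed support, both sides of \eqref{eq:prophet} are continuous in the
probabilities, so we may take the probabilities to be rational. Let $\cG_t$ be
generated by $u_1,\dots,u_t$, and let $y$ attain $P(u-\eps)$. Since $V(u)\ge0$, we
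have $\bE\sum_ty_t>0$. With $a_t=\bE[y_t\mid\cG_t]$, every adapted schedule
$x\le a$ satisfies
\[
\bE\sum_tx_t\le V(u)+\bE\sum_t(1-u_t)a_t
<\bE\sum_t(u_t-\eps)y_t+\bE\sum_t(1-u_t)y_t=(1-\eps)\,\bE\sum_ty_t .
\]
By Lemma~\ref{lem:tree}, $\Gamma(\cF)\le\Gamma(F)\le1-\eps$.

\paragraph{Some policy does as well.}
Let $\eps=\sup_{F\in\cF}\eps^*(F)$, and fix the resources. By
Lemma~\ref{lem:round}, it suffices to find a fluid policy with value at least
$(1-\eps)\LP$ on every sequence of batches.

A fluid policy assigns a point of the compact set $X_t$ to each finite history,
subject to linear load constraints. So the fluid policies form a convex set that
is compact in the product topology. The value on any one sequence is continuous
and linear in the policy. By compactness, it is enough to handle an arbitrary
finite set of sequences, which we pad with empty batches to a common length. By
the minimax theorem, it is then enough to find, for each distribution on this set,
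a fluid policy with expected value at least $(1-\eps)\,\bE\,\LP$.

Fix such a distribution, and let $\cG_t$ be generated by the first $t$ batches.
Let $x^*$ be an optimal fluid solution for the realized sequence. Put
$y_{it}=x^*_{it}/c_i$ and $a_{it}=\bE[y_{it}\mid\cG_t]$. The set $X_t$ is convex
and is determined by $\cG_t$, so $(c_ia_{it})_i\in X_t$.

Fix $i$. Let $x$ range over adapted schedules for $F_i$, and let $u$ range over
adapted sequences in $[0,1]^T$. By the minimax theorem and \eqref{eq:prophet},
\begin{align*}
\max_x\bE\sum_t\min(x_t,a_{it})
&=\max_x\min_u\bE\sum_t\big[u_tx_t+(1-u_t)a_{it}\big]\\
&=\min_u\Big[\max_x\bE\sum_tu_tx_t+\bE\sum_t(1-u_t)y_{it}\Big]\\
&\ge\min_u\Big[\bE\,P(u-\eps)+\bE\sum_t(1-u_t)y_{it}\Big]
\ \ge\ (1-\eps)\,\bE\sum_ty_{it}.
\end{align*}
The inner maximum is at least $V(u)$ because $\cG_t$ determines $u_1,\dots,u_t$.
Let $x^i$ attain the maximum on the left. In period $t$, allocate
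$c_i\min(x^i_t,a_{it})$ to each resource $i$, and allocate nothing after a history
of probability zero. This vector lies below $(c_ia_{it})_i$, so it belongs to
$X_t$. The load constraints hold because each $x^i$ is a schedule. Multiplying the
display by $r_ic_i$ and summing over $i$ gives expected value at least
$(1-\eps)\,\bE\,\LP$. \qed

\section{Conclusion and Future Directions}

With batched arrivals and large inventories, every bound $\mu>1$ on the mean
duration lifts the competitive ratio above $1-1/e$, to at least
$1-(1-1/\mu)^\mu$. For new-better-than-used durations, the optimal ratio has a
closed form and is attained by sellers who keep up with a prophet paying a fixed
fee per sale. For all other distributions, the optimal loss is the smallest fee
that cancels the prophet's advantage.

Our results do not settle the unit-inventory model of \citet{bw}. The fluid
guarantees apply there, but the rounding in Lemma~\ref{lem:round} needs large
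inventories, and our hard instances use large batches. It also remains open to
evaluate $\eps^*(F)$ for general distributions outside Assumption~\ref{as:nbu}, and
to find the worst distribution with a given non-integer mean. Finally, our
policies use the whole usage distribution. It would be useful to know whether a
policy that only observes returns and knows $\mu$ can match
Theorem~\ref{thm:mean}.

\begin{thebibliography}{99}\small

\bibitem[Aggarwal et~al.(2011)]{agkm}
G. Aggarwal, G. Goel, C. Karande, A. Mehta (2011). Online vertex-weighted
bipartite matching and single-bid budgeted allocations. \emph{SODA}.

\bibitem[Baek and Wang(2023)]{bw}
J. Baek, S. Wang (2023). Leveraging reusability: Improved competitive ratio of
greedy for reusable resources. arXiv:2304.03377.

\bibitem[Bei et~al.(2026)]{btw}
X. Bei, Z. G. Tang, W. Wu (2026). Beating one half for online bipartite matching
with reusable resources. arXiv:2610.01993.

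\bibitem[Cheng(2026)]{cheng}
Y. Cheng (2026). Achieving $1-1/e$ in online matching with unit-capacity reusable
resources. arXiv:2611.40846.

\bibitem[Chowdhury(2026)]{chowdhury}
P. Chowdhury (2026). Optimal deterministic matching of reusable resources.
arXiv:2612.01684.

\bibitem[Delong et~al.(2024)]{delong}
S. Delong, A. Farhadi, R. Niazadeh, B. Sivan, R. Udwani (2024). Online bipartite
matching with reusable resources. \emph{Mathematics of Operations Research}.
arXiv:2110.07084.

\bibitem[El-Yaniv et~al.(2001)]{efkt}
R. El-Yaniv, A. Fiat, R. M. Karp, G. Turpin (2001). Optimal search and one-way
trading online algorithms. \emph{Algorithmica} 30:101--139.

\bibitem[Feng and Niazadeh(2022)]{fn}
Y. Feng, R. Niazadeh (2022). Batching and optimal multi-stage bipartite
allocations. arXiv:2211.16581.

\bibitem[Feng et~al.(2021)]{fns}
Y. Feng, R. Niazadeh, A. Saberi (2021). Online assortment of reusable resources
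with exogenous replenishment. Working paper.

\bibitem[Gong et~al.(2022)]{gong}
X.-Y. Gong, V. Goyal, G. Iyengar, D. Simchi-Levi, R. Udwani, S. Wang (2022).
Online assortment optimization with reusable resources. \emph{Management Science}
68(7).

\bibitem[Goyal et~al.(2020)]{giu}
V. Goyal, G. Iyengar, R. Udwani (2020). Asymptotically optimal competitive ratio
for online allocation of reusable resources. arXiv:2002.02430.

\bibitem[Hill and Kertz(1983)]{hk}
T. P. Hill, R. P. Kertz (1983). Stop rule inequalities for uniformly bounded
sequences of random variables. \emph{Transactions of the American Mathematical
Society} 278:197--207.

\bibitem[Karp et~al.(1990)]{kvv}
R. M. Karp, U. V. Vazirani, V. V. Vazirani (1990). An optimal algorithm for
on-line bipartite matching. \emph{STOC}.

\bibitem[Lin et~al.(2019)]{lin19}
Q. Lin, H. Yi, J. Pang, M. Chen, A. Wierman, M. Honig, Y. Xiao (2019). Competitive
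online optimization under inventory constraints. arXiv:1901.09161.

\bibitem[Lin et~al.(2022)]{lin22}
Q. Lin, Y. Mo, J. Su, M. Chen (2022). Competitive online optimization with
multiple inventories: A divide-and-conquer approach. arXiv:2202.02975.

\bibitem[Mehta et~al.(2007)]{msvv}
A. Mehta, A. Saberi, U. Vazirani, V. Vazirani (2007). AdWords and generalized
online matching. \emph{Journal of the ACM} 54(5).

\end{thebibliography}
\end{document}
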